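# A CHARACTERISTIC CONDITION FOR LOCAL BOUNDEDNESS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

It is proved that a real Banach space contains no isomorphic copy of $c_0$ if and only if, for every equivalent norm, every accretive operator is locally bounded on the interior of its domain. It is also proved that in a weakly compactly generated space, with any norm, an accretive operator is single-valued and continuous on a dense $G_\delta$ subset of the interior of its domain, and that this fails in some Banach spaces.

**Key Words and Phrases:** Accretive Operator; Local Boundedness; Copies of $c_0$; Generic Continuity; Generalized Steepest Descent Approximation.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space, $B_r(x)$ is a closed ball, and
$$Jx=\{f\in X^*: f(x)=\|x\|^2=\|f\|^2\}$$
is the normalized duality mapping, written $j$ when it is single-valued. An operator $A$ in $X$ may be multivalued. We put
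$$D(A)=\{x:Ax\ne\emptyset\},\qquad N(A)=\{x:0\in Ax\},\qquad |Ax|=\inf\{\|v\|:v\in Ax\},$$
where $\inf\emptyset=\infty$. We call $A$ *accretive* if, whenever $v\in Ax$ and $w\in Ay$, some $f\in J(y-x)$ satisfies
$$f(w-v)\ge 0. \tag{1}$$
By Kato's lemma [8], this is equivalent to
$$\|y-x\|\le\|y-x+\lambda(w-v)\|\qquad\text{for all }\lambda>0. \tag{2}$$
An accretive operator is *strongly accretive* if $A-kI$ is accretive for some $k>0$. It is *m-accretive* if $I+\lambda A$ is onto for all $\lambda>0$. We say that $A$ is *locally bounded* at $x$ if $A(B_r(x))$ is bounded for some $r>0$. It is *continuous* at $x\in D(A)$ if the diameter of $A(B_r(x))$ tends to $0$ with $r$, which forces $Ax$ to be a single point.

Xu and Roach [15] characterized the convergence of steepest descent for bounded, everywhere defined operators in uniformly smooth spaces. Zhou and Guo [16] allowed a proper domain and studied the scheme
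$$\text{(GSDA)}\qquad y_n=x_n-d_nAx_n,\qquad x_{n+1}=x_n-c_nAy_n,\qquad c_n,d_n\in[0,1].$$
The sufficiency part of their theorem gives the following.

***Theorem* ZG** — *Let $X$ be uniformly smooth, $A$ single-valued and $x^*\in N(A)$. Suppose that $B_r(x^*)\subset D(A)$, and that on this ball*
$$\|Ax\|\le M,\qquad \langle Ax,j(x-x^*)\rangle\ge\phi(\|x-x^*\|)\|x-x^*\|,$$
*where $\phi$ is strictly increasing and $\phi(0)=0$. Then there is $\delta>0$ such that (GSDA) converges to $x^*$ from every $x_0\in B_r(x^*)$, provided that $c_n+d_n\le\min\{\delta/M,\,r/(4M)\}$, $c_n,d_n\to0$ and $\sum c_n=\infty$.*

Everything here depends on the existence of the bound $M$. For accretive operators with open domain, Zhou and Guo obtain it from a well-known result, which is due to Fitzpatrick, Hess and Kato [6].

***Theorem* FHK** — *If $X$ is uniformly smooth, then every accretive operator in $X$ is locally bounded at every interior point of its domain.*

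For monotone operators, Rockafellar [13] proved local boundedness in every Banach space. For accretive operators, all the versions known to us assume some smoothness or convexity of the norm (see also Prüss [12] and Veselý [14]). They cover neither $L_1$ nor a reflexive space with an arbitrary norm. One cannot escape by renorming, because accretivity depends on the norm.

The aim of this paper is to find the hypothesis that is really needed. Theorem 2.1 shows that the absence of $c_0$ suffices, and that this is the weakest possible isomorphic hypothesis. Thus Theorem FHK holds, for every equivalent norm, in all reflexive spaces, in all $L_1(\mu)$, and in all spaces with the Radon–Nikodým property or with finite cotype. The same condition decides whether, for every equivalent norm, a first step of (GSDA) of uniform size can always be taken near a solution. We make no claim about convergence of (GSDA) outside uniformly smooth spaces.

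Theorem 2.3 concerns a fixed norm on a space that may contain $c_0$. It shows, in particular, that local boundedness fails in $C[0,1]$, and that uniform smoothness in Theorem FHK cannot be weakened to Fréchet and uniform Gâteaux differentiability together. Theorem 2.4 is an accretive counterpart of Kenderov's generic continuity theorem [10]. Veselý [14] obtained such a result in separable spaces and in reflexive spaces with Fréchet differentiable norm. We prove it in all weakly compactly generated spaces, and show that it does not hold in all Banach spaces.

We need two known results.

*Lemma* 1.1 (Bessaga and Pełczyński [1]) — If $X$ contains no isomorphic copy of $c_0$ and $\sum_k|f(z_k)|<\infty$ for every $f\in X^*$, then $\sum_k z_k$ converges unconditionally.

*Lemma* 1.2 — (a) A continuous convex function on a reflexive space is Fréchet differentiable on a dense set [5, Chapter I]. (b) If $X$ is weakly compactly generated, that is, the closed linear span of a weakly compact set, then there are a reflexive space $Z$ and a bounded linear map $L:Z\to X$ with dense range [4].

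The next lemma is the key to the paper. The use of Lemma 1.1 is suggested by Fonf's theorem [7] that, in a separable space without $c_0$, a set on which each functional of a James boundary is bounded is norm bounded. That theorem does not apply here, because the functionals supplied by (1) vary with both points. The penalty term in (4) overcomes this by giving an inequality between norms, which survives small translations.

*Lemma* 1.3 — Suppose that $X$ contains no isomorphic copy of $c_0$, and let $u_1,u_2,\dots$ be unit vectors. Then there are $y\ne0$, numbers $a_k\in(0,2]$ and an infinite set $F\subset\mathbb N$ such that
$$\|y-a_ku_k\|\le\|y\|-2^{-k}\qquad\text{for all }k\in F. \tag{3}$$

PROOF: For a finite set $E\subset\mathbb N$ write
$$s(E)=\sum_{k\in E}a_ku_k,\qquad \Phi(E)=\|s(E)\|-\sum_{k\in E}2^{-k}. \tag{4}$$
We choose $a_1,a_2,\dots>0$ successively so that
$$\max\{\Phi(E):E\subset\{1,\dots,k\}\}=1-2^{-k}. \tag{5}$$
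For $k=0$ this holds because $\Phi(\emptyset)=0$. Suppose that $a_1,\dots,a_{k-1}$ have been chosen. The left side of (5) is a continuous function of $a_k\ge0$ which tends to infinity with $a_k$. At $a_k=0$ it equals $1-2^{-(k-1)}$, since adding $k$ to a set then only lowers $\Phi$. The intermediate value theorem gives $a_k$.

By (5), $\|s(E)\|\le2$ for every finite $E$. Hence $a_k\le2$, and $\sum_k|f(a_ku_k)|\le4\|f\|$ for every $f\in X^*$. By Lemma 1.1 the series $\sum a_ku_k$ converges unconditionally. So (4) makes sense for every $E\subset\mathbb N$, and
$$\sup\{\|s(E)\|:E\subset\{m,m+1,\dots\}\}\to0\qquad(m\to\infty).$$
Therefore $\Phi$ is continuous on the compact space $\{0,1\}^{\mathbb N}$ of subsets of $\mathbb N$, and attains its maximum at some $F$. The finite sets are dense, so (5) shows that $\Phi(F)=1$ and that $F$ is infinite.

Put $y=s(F)$. Then $\|y\|\ge1$. For $k\in F$, the inequality $\Phi(F\setminus\{k\})\le\Phi(F)$ is exactly (3). □

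The following lemma will produce counterexamples.

*Lemma* 1.4 — Let $R_n:X\to X$, $n\ge1$, be nonexpansive mappings such that

(a) for each $x$ there is at most one $n$ with $R_nx\ne x$;

(b) $R_n(R_nx+t(x-R_nx))=R_nx$ for all $x\in X$ and $0\le t\le1$;

(c) $R_nu_n=0$ for some unit vector $u_n$.

Then $A=I+\sum_n n(I-R_n)$ is single-valued, everywhere defined, strongly accretive and m-accretive, and
$$A(tu_n)=(n+1)tu_n\qquad(0\le t\le1). \tag{6}$$
In particular $A0=0$, and $A$ is not locally bounded at $0$.

PROOF: By (a), $C=\sum_n n(I-R_n)$ is defined everywhere. For every $f\in J(y-x)$,
$$f\big((I-R_n)y-(I-R_n)x\big)\ge\|y-x\|^2-\|R_ny-R_nx\|\,\|y-x\|\ge0.$$
So $C$ is accretive and $A$ is strongly accretive.

For m-accretivity it suffices to solve $x+\mu Cx=z$ for all $\mu>0$ and $z\in X$. If $Cz=0$, take $x=z$. Otherwise let $n$ be the index with $R_nz\ne z$, and put
$$x=R_nz+\frac{z-R_nz}{1+\mu n}.$$
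By (b), $R_nx=R_nz\neq x$. By (a), $Cx=n(z-R_nz)/(1+\mu n)$, and so $x+\mu Cx=z$.

Finally, (b) and (c) give $R_n(tu_n)=0$ for all $n$ and $0\le t\le1$. Together with (a), this proves (6). □

## 2. MAIN RESULTS

***Theorem* 2.1** — *For a real Banach space $X$ the following are equivalent.*

(i) *$X$ contains no subspace isomorphic to $c_0$.*

(ii) *For every equivalent norm on $X$, every accretive operator is locally bounded at every interior point of its domain.*

(iii) *For every equivalent norm on $X$, every single-valued strongly accretive operator $A$ with open domain, and every $x^*\in N(A)$, there are $r,T>0$ such that $B_r(x^*)\subset D(A)$ and the points $y=x-dAx$ and $x-cAy$ lie in $D(A)$ whenever $x\in B_r(x^*)$, $c,d\ge0$ and $c+d\le T$.*

*If* (i) *fails, then* (ii) *fails for a single-valued, everywhere defined operator which is strongly accretive and m-accretive.*

*If* (i) *holds, then the following uniform boundedness principle holds for every equivalent norm.*

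(U) *Let $\{A_i\}$ be a family of accretive operators and let $x^*\in X$. Suppose that for every $y\ne0$ there is $t>0$ with $\sup_i|A_i(x^*+ty)|<\infty$. Then $\bigcup_iA_i(B_r(x^*))$ is bounded for some $r>0$.*

PROOF: NECESSITY — Suppose that (i) fails. Let $Y$ be a closed subspace with a basis $\{e_n\}$ equivalent to the unit vector basis of $c_0$. By the Hahn–Banach theorem, the coordinate functionals extend to $f_n\in X^*$ such that, for some constant $K$,
$$\|f_n\|\le K,\qquad \|y\|\le K\sup_n|f_n(y)|\quad(y\in Y).$$
Define
$$\|x\|'=\max\Big\{\sup_n|f_n(x)|,\ \operatorname{dist}(x,Y)\Big\}.$$
Clearly $\|x\|'\le\max\{K,1\}\|x\|$. Conversely, choose $y\in Y$ with $\|x-y\|\le2\|x\|'$. Then $\sup_n|f_n(y)|\le(1+2K)\|x\|'$, so that $\|x\|\le(2+K+2K^2)\|x\|'$. Thus $\|\cdot\|'$ is an equivalent norm, and $\|e_n\|'=1$.

Put
$$r_n(x)=\sup_{i\ne n}|f_i(x)|,\qquad R_nx=x-\big(f_n(x)-r_n(x)\big)^+e_n.$$
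Then
$$R_nx-x\in Y,\qquad f_i(R_nx)=f_i(x)\quad(i\ne n),\qquad f_n(R_nx)=\min\{f_n(x),r_n(x)\}.$$
Both $f_n$ and $r_n$ are 1-Lipschitz for $\|\cdot\|'$. Hence $R_n$ is nonexpansive for this norm.

The inequality $f_n(x)>r_n(x)$ holds for at most one $n$, which is condition (a) of Lemma 1.4. Adding a multiple of $e_n$ to $x$ does not change $r_n(x)$, which gives (b). Condition (c) holds with $u_n=e_n$. Lemma 1.4 now gives an operator $A$ which violates (ii) and has the additional properties stated.

Restrict $A$ to the open unit ball of $\|\cdot\|'$ and take $x^*=0$. Given $r,T>0$, let $x=te_n$ with $t=\min\{r,1/2\}$, and let $d=0$, $c=T$. By (6),
$$x-cAy=(1-T(n+1))te_n,$$
which lies outside the domain for large $n$. So (iii) fails as well.

SUFFICIENCY — Assume (i) and fix any equivalent norm, again denoted by $\|\cdot\|$. We prove (U). After a translation we may take $x^*=0$. If the conclusion is false, there are indices $i_k$, points $x_k$ and values $v_k\in A_{i_k}x_k$ with
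$$\|x_k\|\le4^{-k},\qquad\|v_k\|\ge4^k.$$
Apply Lemma 1.3 to $u_k=v_k/\|v_k\|$, obtaining $y$, $a_k$ and $F$. By hypothesis there are $t>0$, $m<\infty$ and $w_k\in A_{i_k}(ty)$ with $\|w_k\|\le m$ for all $k$.

Put $\lambda_k=ta_k/\|v_k\|$, so that $0<\lambda_k\le2t\,4^{-k}$. For $k\in F$, (2) and (3) give
$$\begin{aligned}
t\|y\|-4^{-k}&\le\|ty-x_k\|\\
&\le\|ty-x_k+\lambda_k(w_k-v_k)\|\\
&\le t\|y-a_ku_k\|+(1+2tm)4^{-k}\\
&\le t\|y\|-t\,2^{-k}+(1+2tm)4^{-k}.
\end{aligned}$$
Thus $2^kt\le2+2tm$ for infinitely many $k$, which is impossible. This proves (U), and (ii) is the special case of one operator and an interior point.

Finally, let $A$ and $x^*$ be as in (iii). By (ii) there are $r,M>0$ such that $B_{2r}(x^*)\subset D(A)$ and $\|Ax\|\le M$ on this ball. With $T=r/M$, first $y$ and then $x-cAy$ lie in $B_{2r}(x^*)$. This proves (iii). □

In reflexive spaces we obtain accretive versions of two classical facts about monotone operators [13, 9]. The converse half of (a) is a known type of argument (compare Crandall [3]).

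*Corollary* 2.2 — Let $X$ be reflexive, with an arbitrary norm.

(a) An m-accretive operator $A$ is locally bounded at $x\in\overline{D(A)}$ if and only if $x$ is an interior point of $D(A)$.

(b) Let $A$ be single-valued and accretive, with open domain. Suppose that $A(x+th)\to Ax$ weakly as $t\downarrow0$, for all $x\in D(A)$ and $h\in X$. Then $A$ is norm-to-weak continuous.

PROOF: (a) One implication is Theorem 2.1. Conversely, let $A(B_{4r}(x))$ be bounded and let $y\in B_r(x)$. For $\lambda>0$ write $y=y_\lambda+\lambda w_\lambda$ with $w_\lambda\in Ay_\lambda$. By (2),
$$\|y_\lambda-a\|\le\|y-a-\lambda b\|\qquad\text{whenever }b\in Aa. \tag{7}$$
Taking $a\in D(A)\cap B_r(x)$, we see that $y_\lambda\in B_{4r}(x)$ for small $\lambda$. Hence $w_\lambda$ converges weakly to some $w$ along a sequence $\lambda\downarrow0$.

Choose $a$ and $b\in Aa$ with $a+b=y+w$, and suppose that $a\ne y$. By the formula for the directional derivative of a norm, there is a norm-one functional $f$ with $f(y-a)=\|y-a\|$ and
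$$\|y-a-\lambda b\|=\|y-a\|-\lambda f(b)+o(\lambda)\qquad(\lambda\downarrow0).$$
Since $f(y_\lambda-a)=\|y-a\|-\lambda f(w_\lambda)$, inequality (7) gives $f(w-b)\ge0$. But $w-b=a-y$, a contradiction. Hence $y=a\in D(A)$.

(b) Let $x_n\to x$ in $D(A)$. By Theorem 2.1, $\{Ax_n\}$ is bounded. So we may assume that $Ax_n\to v$ weakly, and must show that $v=Ax$.

Let the norm be Fréchet differentiable at $h\ne0$, with derivative $f$, and let $t>0$ be small. By (1) there are, for large $n$, norm-one functionals $g_n$ norming $x+th-x_n$ such that $g_n(A(x+th)-Ax_n)\ge0$. Then $g_n(h)\to\|h\|$, so $g_n\to f$ in norm by Šmulyan's criterion [5, Chapter I]. It follows that $f(A(x+th)-v)\ge0$. Letting $t\downarrow0$, we get $f(v-Ax)\le0$. If $v\neq Ax$, Lemma 1.2(a) allows us to take $h$ so close to $v-Ax$ that $f(v-Ax)>0$. Hence $v=Ax$. □

Next we keep the norm fixed. It is called *midpoint locally uniformly convex* if $\|y+z_n\|\to\|y\|$ and $\|y-z_n\|\to\|y\|$ together imply $z_n\to0$. Every separable space has an equivalent norm of this kind [5, Chapter II]. So part (b) below shows that the change of norm in Theorem 2.1 cannot be omitted.

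***Theorem* 2.3** — *For an accretive operator $A$ in a real Banach space, let $\Sigma(A)$ be the set of interior points of $D(A)$ at which $A$ is not locally bounded.*

(a) *$\Sigma(A)$ is always nowhere dense.*

(b) *$\Sigma(A)$ is empty if the norm is midpoint locally uniformly convex.*

(c) *Let $\Omega$ be an infinite locally compact Hausdorff space. On $C_0(\Omega)$, with its usual norm, there is a single-valued, everywhere defined, strongly accretive and m-accretive operator $A$ with $0\in\Sigma(A)$.*

(d) *There is an equivalent norm on $c_0$ which is strictly convex, uniformly Gâteaux differentiable and $C^\infty$ away from the origin, and for which some single-valued, everywhere defined, strongly accretive operator $A$ has $0\in\Sigma(A)$.*

PROOF: (a) Let $U\subset D(A)$ be nonempty and open. By Baire's theorem, one of the sets $E_m=\{y\in U:|Ay|<m\}$, $m\in\mathbb N$, is dense in a nonempty open set $V\subset U$. Let $x\in V$ and $v\in Ax$. Choose $t>0$ with $x+tv\in V$, and then $y_n\in E_m$ with $y_n\to x+tv$. By (2),
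$$\|y_n-x\|\le\|y_n-x-tv\|+tm.$$
In the limit we get $\|v\|\le m$. So $V$ does not meet $\Sigma(A)$.

(b) Suppose, after a translation, that $0\in\Sigma(A)$. Take $x_n\to0$ and $v_n\in Ax_n$ with $\|v_n\|\to\infty$, and put $u_n=v_n/\|v_n\|$. By (a) there are $y\neq0$ and $r,m>0$ such that the balls $B_r(\pm y)$ lie in $D(A)$ and all values of $A$ on them have norm at most $m$. Apply (2) to the points $\pm y+ru_n$ and $x_n$, with $\lambda=r/\|v_n\|$. We obtain
$$\|\pm y+ru_n-x_n\|\le\|\pm y-x_n\|+\frac{rm}{\|v_n\|}.$$
Hence $\limsup\|y\pm ru_n\|\le\|y\|$. By the triangle inequality, both sequences $\|y\pm ru_n\|$ converge to $\|y\|$. This contradicts the hypothesis, since $\|ru_n\|=r$.

(c) Choose pairwise disjoint nonempty open sets $U_n\subset\Omega$, and nonnegative norm-one functions $u_n\in C_0(\Omega)$ vanishing outside $U_n$. Put
$$r_n(x)=\sup_{\omega\notin U_n}|x(\omega)|,\qquad (R_nx)(\omega)=\min\{x(\omega),r_n(x)\}.$$
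Each $R_n$ is a nonexpansive self-mapping of $C_0(\Omega)$, and $R_nu_n=0$. Since $R_nx=x$ outside $U_n$, condition (b) of Lemma 1.4 holds. If $R_nx\ne x$, then $r_n(x)<\|x\|$. For $m\ne n$ this forces $r_m(x)=\|x\|$, and so $R_mx=x$. Thus Lemma 1.4 applies.

(d) We use the standard device of smoothing by averaging. Let $\theta_1,\theta_2,\dots$ be independent random variables with a common $C^\infty$ density $\psi$ supported in $[1,2]$. Put
$$p(x)=\mathbb E\sup_i\theta_i|x_i|,\qquad \|x\|^2=p(x)^2+\sum_n2^{-n}x_n^2.$$
Since $\|x\|_\infty\le p(x)\le2\|x\|_\infty$, this defines an equivalent strictly convex norm.

Fix $a\ne0$ and let $\Lambda$ be the finite set $\{i:|a_i|\ge\|a\|_\infty/3\}$. For $x$ near $a$, only indices in $\Lambda$ matter in the supremum, and
$$p(x)=\int_{\mathbb R^\Lambda}\Big(\max_{i\in\Lambda}s_i\Big)\prod_{i\in\Lambda}\frac{\psi(s_i/|x_i|)}{|x_i|}\,ds.$$
So $p$ and $\|\cdot\|$ are $C^\infty$ away from $0$. For $x\neq0$ we have
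$$\langle e_n,j(x)\rangle=p(x)\,\partial_np(x)+2^{-n}x_n, \tag{8}$$
$$x_n\partial_np(x)\ge0,\qquad\text{and}\qquad\partial_np(x)=0\ \text{ if }\ |x_n|<\tfrac12\|x\|_\infty. \tag{9}$$

Let $\Psi(t,x)=\mathbb E\max\{t|x_n|,\sup_{i\ne n}\theta_i|x_i|\}$. Replacing $x_n$ by $sx_n$ turns $p(x)$ into $\int\Psi(t,x)\psi(t/s)s^{-1}dt$. Differentiation at $s=1$ gives
$$P_n(x):=x_n\partial_np(x)=-\int_1^2\Psi(t,x)\,(t\psi(t))'\,dt,$$
which is a Lipschitz function of $x$. By (9),
$$\partial_np(x)=\frac{x_nP_n(x)}{\max\{x_n^2,\ \|x\|_\infty^2/4\}}.$$
Hence (8) is uniformly continuous on $\{1/2\le\|x\|\le2\}$. Since finitely supported vectors are dense, so is $x\mapsto\langle h,j(x)\rangle$ for every $h\in c_0$. By the mean value theorem, the norm is uniformly Gâteaux differentiable.

Now put
$$g_n(x)=\big(x_n-\tfrac12\|x\|_\infty\big)^+,\qquad Ax=4x+\sum_n n\,g_n(x)e_n.$$
For each $x\in c_0$ the sum is finite. Let $z=x-y\ne0$. If $\partial_np(z)>0$, then $z_n\ge\frac12\|z\|_\infty$ by (9), and so $g_n(x)\ge g_n(y)$. In the same way, $\partial_np(z)<0$ implies $g_n(x)\le g_n(y)$. Also $|g_n(x)-g_n(y)|\le\frac32\|z\|_\infty$. By (8),
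$$\langle Ax-Ay,j(z)\rangle\ge4\|z\|^2-\tfrac32\|z\|_\infty^2\sum_nn2^{-n}\ge\|z\|^2.$$
So $A$ is strongly accretive. Since $A(te_n)=(4+n/2)te_n$ for $t>0$, we have $0\in\Sigma(A)$. □

Our last theorem concerns continuity. The separable reduction in its proof is of the kind used for Namioka's joint continuity theorem [11].

***Theorem* 2.4** — (a) *Let $X$ be weakly compactly generated, with an arbitrary norm. Then every accretive operator $A$ in $X$ is single-valued and continuous at each point of a dense $G_\delta$ subset of the interior of $D(A)$.*

(b) *If $\Gamma$ has the cardinality $\mathfrak c$ of the continuum, then $\ell_1(\Gamma)$ carries a bounded, single-valued, everywhere defined accretive operator which is nowhere continuous.*

PROOF: (a) For $\varepsilon>0$, let $O_\varepsilon$ be the union of all open sets $V\subset D(A)$ with $\operatorname{diam}A(V)\le2\varepsilon$. By Baire's theorem it suffices to show that $O_\varepsilon$ is dense in the interior of $D(A)$. Suppose that a nonempty open set $U\subset D(A)$ misses $O_\varepsilon$. Then
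$$A(V)\not\subset B_\varepsilon(d)\qquad\text{for every nonempty open }V\subset U\text{ and every }d\in X. \tag{10}$$

*Step* 1. Take $L:Z\to X$ from Lemma 1.2(b), and put
$$S(h,\delta)=\{g\in X^*:\|g\|\le1,\ g(h)>\|h\|-\delta\}.$$
Let $H$ be the set of $h\in X$ for which $\operatorname{diam}L^*S(h,\delta)\to0$ as $\delta\downarrow0$. We claim that $H$ is dense.

Suppose that $p(z)=\|Lz\|$ is Fréchet differentiable at $z$. For $g\in S(Lz,\delta)$, $\|b\|\le1$ and $t>0$,
$$t\,g(Lb)\le p(z+tb)-p(z)+\delta\le t\,p'(z)b+o(t)+\delta,$$
uniformly in $b$. Hence $\|L^*g-p'(z)\|\le(o(t)+\delta)/t$, which shows that $Lz\in H$. The claim follows from Lemma 1.2.

*Step* 2. Let $V\subset U$ be a closed ball of positive radius, let $d\in X$ and let $n\in\mathbb N$. We find $f\in X^*$ and a closed ball $V'\subset V$, of positive radius at most $1/n$, with the following property: for every $w\in A(V')$ there is $g\in X^*$ such that
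$$\|g\|\le1,\qquad g(w-d)>\varepsilon,\qquad\|L^*(g-f)\|\le1/n. \tag{11}$$

By (10) there are $x$ in the interior of $V$, $v\in Ax$ and $\eta>0$ with $\|v-d\|=\varepsilon+3\eta$. Choose $h\in H$ with $\|h-(v-d)\|<\eta$. Then choose $\delta\in(0,\eta)$ with $\operatorname{diam}L^*S(h,\delta)\le1/n$, and fix $f\in S(h,\delta)$. Every $g\in S(h,\delta)$ satisfies
$$g(v-d)>\|h\|-\delta-\eta>\varepsilon.$$

Let $V'=B_{t\delta/3}(x+th)$, with $t>0$ sufficiently small. If $y\in V'$ and $w\in Ay$, then $h'=(y-x)/t$ is nonzero and within $\delta/3$ of $h$. By (1) there is a norm-one functional $g$ with $g(h')=\|h'\|$ and $g(w-v)\ge0$. Then $g\in S(h,\delta)$, and (11) follows.

*Step* 3. Starting with a closed ball $V_0\subset U$, we construct recursively points $q_n\in Z$, balls $V_n$, functionals $f_n$ and countable sets $Q_n\subset Z$. Given $V_{n-1}$ and $q_n$, Step 2 with $d=Lq_n$ gives $V_n$ and $f_n$. We then choose $Q_n$ so that for every $z\in Z$ there is $z'\in Q_n$ with
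$$\|z'\|\le\|z\|+1,\qquad|f_i(L(z-z'))|\le1/n\quad(i\le n). \tag{12}$$
This is possible because $\{(\|z\|,f_1(Lz),\dots,f_n(Lz)):z\in Z\}$ is a separable subset of $\mathbb R^{n+1}$.

The points $q_n$ are assigned as follows. For $m\ge0$, as $n$ runs through the odd multiples of $2^m$, let $q_n$ run through the rational linear span of $\{0\}\cup Q_1\cup\dots\cup Q_m$. These indices exceed $m$, so the recursion is well defined. Every element of the rational linear span $Q$ of $\bigcup_mQ_m$ equals $q_n$ for infinitely many $n$.

Let $y\in\bigcap_nV_n$ and $w\in Ay$, and choose $z\in Z$ with $\|w-Lz\|<\varepsilon/4$. The points associated with $z$ by (12) form a bounded sequence. Since $Z$ is reflexive, they have a weak cluster point $z_0$. It lies in the closed subspace $\overline Q$, and $f_i(L(z-z_0))=0$ for all $i$.

Choose $q\in Q$ with $\|L(z_0-q)\|<\varepsilon/4$. For each $n$ with $q_n=q$, (11) gives a functional $g$ such that
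$$\varepsilon<g(w-Lq)\le\frac\varepsilon2+(g-f_n)(L(z-z_0))\le\frac\varepsilon2+\frac{\|z-z_0\|}{n}.$$
This is false for large $n$, and (a) is proved.

(b) The space $\ell_1(\Gamma)$ has cardinality $\mathfrak c$. List its points as $x_\alpha$, $\alpha<\mathfrak c$. By transfinite recursion, choose $\gamma_\alpha\in\Gamma$ different from all earlier $\gamma_\beta$ and outside the supports of all $x_\beta$ with $\beta\le\alpha$. Supports are countable, so fewer than $\mathfrak c$ indices are excluded at each stage.

Put $Ax_\alpha=e_{\gamma_\alpha}$. For $\beta<\alpha$ and $\lambda>0$,
$$\|x_\alpha-x_\beta+\lambda(e_{\gamma_\alpha}-e_{\gamma_\beta})\|=\lambda+\|x_\alpha-x_\beta-\lambda e_{\gamma_\beta}\|\ge\|x_\alpha-x_\beta\|.$$
So $A$ is accretive, while $\|Ax-Ay\|=2$ whenever $x\ne y$. □

*Remark* 1: For one operator, (U) asks only that every ray from $x^*$ meet the domain away from $x^*$. It thus parallels the absorbing-point theorem of Borwein and Fitzpatrick [2] for monotone operators. It also applies to the family $(I-W(t))/t$, $t>0$, where $W$ is a nonexpansive semigroup in a space without $c_0$. If all orbits starting in an open set are Lipschitz, then their Lipschitz constants are locally bounded on that set.

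*Remark* 2: Theorem 2.1 characterizes the spaces in which local boundedness holds for all equivalent norms. For one prescribed norm on a space containing $c_0$, Theorem 2.3 shows that both outcomes occur, but we do not give a necessary and sufficient condition on that norm.
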